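# The limits of row-sum localization of complementarity eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B$ be real symmetric matrices of order $n$, with $B$ positive definite and strictly diagonally dominant. We study localization sets for the complementarity eigenvalues of $(A,B)$ that use only the diagonal entries and the signed off-diagonal row sums, as the sets of Sasaki, Demassey and Sessa do. The smallest such set that grows with the row sums is a union of $n$ intervals. The *loss* of a set is the factor by which the row-sum bounds must be enlarged for each of its points to be a complementarity eigenvalue of some symmetric pair. For unions over groups of $m\ge3$ rows, the least possible loss is $(1+o(1))\sqrt{n/(m-2)}$ as $n/m\to\infty$. An explicit set that couples all rows has loss at most $\sqrt{10}$. With a polynomial-time membership test, loss $1+\varepsilon$ is attainable for every fixed $\varepsilon>0$. Unless P = NP, loss $1+n^{-\omega}$ is not attainable in this way for any fixed $\omega>0$.

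**Keywords.** Complementarity eigenvalues; sharpness of Gershgorin-type sets; approximation schemes.

**2020 Mathematics Subject Classification.** 90C33, 15A18, 68Q17.

## 1. Introduction

Given real symmetric matrices $A,B$ of order $n$, the *eigenvalue complementarity problem* asks for $\lambda\in\mathbb R$ and $x\in\mathbb R^n$ such that
$$
(A-\lambda B)x\ge0,\qquad x\ge0,\qquad x^\top(A-\lambda B)x=0,\qquad \textstyle\sum_i x_i=1. \tag{1.1}
$$
These values of $\lambda$ form the *complementarity spectrum* $\Pi(A,B)$. We call the pair *standard* if $B$ is positive definite (PD) and strictly diagonally dominant (SDD).

The problem goes back to Seeger [12] for $B=I$ and to Queiroz, Júdice and Humes [10] for symmetric pairs. The spectrum can have exponentially many points, which makes simple enclosures useful. He, Liu and Shen [7] obtained enclosures from row sums when $B=I$. Sasaki, Demassey and Sessa [11] extended them to standard pairs. They gave a one-row set $K_1$ and, for copositive $A$, a two-row set $K_2$. They also showed that their formula fails for three rows, and asked for a hierarchy of sets involving more rows.

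For ordinary eigenvalues of complex matrices, the limit of this approach is known. Varga and Krautstengl [14] proved that Brauer's two-row ovals are filled by the spectra of the matrices with a given diagonal and given bounds on the row sums. Versions with a prescribed graph are studied in [13, 5]. These theorems allow nonsymmetric matrices. DeVille [4] improves Gershgorin's bound for symmetric matrices by using their individual entries, and Cheng and Weng [3] bound Perron roots through quotient matrices. We know of no earlier determination of the best row-sum enclosure under symmetry.

In this paper, we determine how far $K_1$ and $K_2$ can be improved from the same data. The benchmark is the set $\Omega$ of all complementarity eigenvalues of symmetric pairs with the given diagonals and at most the given row sums. Distance from $\Omega$ is measured by the loss (Definition 1.2). We prove the following for standard pairs.

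* Every union of sets that each depend on the data of $m\ge3$ rows has loss at least $\sqrt{(n-2)/(m-2)}$. This is asymptotically attained as $n/m\to\infty$. For $m=2$, the least loss is $(1+o(1))\sqrt{2n}$.
* An explicit set, whose membership test takes $O(n^2)$ arithmetic operations, has loss at most $\sqrt{10}$.
* Loss $1+\varepsilon$ is possible with a polynomial-time membership test for each fixed $\varepsilon>0$. Loss $1+n^{-\omega}$ is not, for any fixed $\omega>0$, unless P = NP.

After the preliminaries, Section 2 describes $\Omega$. Section 3 treats sets built from $m$ rows, and Section 4 constructs the sets of bounded loss. Section 5 proves the computational lower bound. Sections 6 and 7 discuss the scope of the results and conclude.

## Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. As in [11],
$$
r_i^\pm(M)=\sum_{j\ne i}\max\{\pm m_{ij},0\}.
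$$

**Definition 1.1 (Row data).** *Row data* are a list
$$
\mathcal R=(a_{ii},b_{ii},\alpha_i^+,\alpha_i^-,\beta_i^+,\beta_i^-)_{i\in[n]},\qquad b_{ii}>0,\quad \alpha_i^\pm,\beta_i^\pm\ge0.
$$
The data of a pair $(A,B)$ have $\alpha_i^\pm=r_i^\pm(A)$ and $\beta_i^\pm=r_i^\pm(B)$. Let $\mathcal C(\mathcal R)$ be the class of symmetric pairs with the listed diagonals that satisfy $r_i^\pm(A)\le\alpha_i^\pm$ and $r_i^\pm(B)\le\beta_i^\pm$. Put
$$
\Omega(\mathcal R)=\bigcup_{(A,B)\in\mathcal C(\mathcal R)}\Pi(A,B).
$$
The data $t\mathcal R$ arise by multiplying all $\alpha_i^\pm,\beta_i^\pm$ by $t>0$, and $\mathcal R_S$ is the restriction to the rows in $S$. We define $\Pi$ by (1.1) even when $B$ is not PD.

**Definition 1.2 (Rules and loss).** A *rule* assigns to the data $\mathcal R$ of each standard pair $(A,B)$ a set $K(\mathcal R)\supset\Pi(A,B)$. Its *loss* in order $n$ is the infimum of the $t$ such that $K(\mathcal R)\subset\Omega(t\mathcal R)$ for all such data of order $n$.

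A rule that grows with the row sums, as $K_1$ does, contains $\Omega$. Thus $\Omega$ is the smallest rule of this kind. Our lower bounds do not assume this monotonicity. They use only pairs in which both matrices are PD and SDD, so they also cover rules such as $K_2$ that require $A$ to be copositive.

**Definition 1.3 (Systems).** A *system* on a finite index set consists of a positive vector $d$ and two nonnegative *capacity* vectors $c^1,c^2$. Let $D=\operatorname{diag}(d)$. Let $\mathcal W(c)$ be the polytope of symmetric nonnegative matrices with zero diagonal whose $i$-th row sum is at most $c_i$. The *radius* of the system is
$$
\rho=\max\left\{\frac{x^\top(W^1+W^2)x}{x^\top Dx}\ :\ W^k\in\mathcal W(c^k),\ x\ge0,\ x\neq0\right\}.
$$
The empty system has radius $0$. We write $\rho_S$ for the radius of the restriction to $S$. An *edge* of $W$ is a pair $\{i,j\}$ with $w_{ij}>0$.

The next property follows from the Perron–Frobenius theorem.

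**Property 1.4.** *The radius is the maximum of $\|N^1+N^2\|$, where $N^k=D^{-1/2}W^kD^{-1/2}$. Every maximizer in Definition 1.3 satisfies $(W^1+W^2)x=\rho Dx$. Moreover, $\rho_S\le\rho$, and multiplying both capacity vectors by $t$ multiplies $\rho$ by $t$.*

## 2. The minimal localization set

Put $\xi_i=a_{ii}/b_{ii}$. Symmetry will allow us to treat the rows with $\xi_i>\lambda$ separately from those with $\xi_i<\lambda$.

**Definition 2.1.** Let $\lambda\notin\{\xi_1,\dots,\xi_n\}$ and $d_i=|a_{ii}-\lambda b_{ii}|$. For $\lambda\ge0$:

* the *lower system* is $(d,\alpha^-,|\lambda|\beta^+)$, restricted to $\{i:\xi_i>\lambda\}$;
* the *upper system* is $(d,\alpha^+,|\lambda|\beta^-)$, restricted to $\{i:\xi_i<\lambda\}$.

For $\lambda<0$, exchange $\beta^+$ and $\beta^-$. Let $\sigma(\lambda)$ be the larger of the two radii, and set $\sigma(\xi_i)=\infty$.

**Theorem 2.2 (Minimal localization).**

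*(a) For all row data and all $t>0$, we have $\Omega(t\mathcal R)=\{\lambda:t\sigma(\lambda)\ge1\}$.*

*(b) Let $\mathcal R$ be the data of a standard pair. Consider $x^\top Ax/x^\top Bx$ for $(A,B)\in\mathcal C(\mathcal R)$ and nonzero $x\ge0$. Let $\lambda_i^-$ be its minimum when $x$ is supported in $\{j:\xi_j\ge\xi_i\}$, and $\lambda_i^+$ its maximum when $x$ is supported in $\{j:\xi_j\le\xi_i\}$. Then*
$$
\Omega(\mathcal R)=\bigcup_{i\in[n]}[\lambda_i^-,\lambda_i^+].
$$

*(c) If in addition all $a_{ii}\ge0$, then the spectra of the pairs in $\mathcal C(\mathcal R)$ with copositive $A$ fill exactly $\Omega(\mathcal R)\cap[0,\infty)$.*

*Proof.* (a) By homogeneity, take $t=1$. The diagonal pair has every $\xi_i$ in its spectrum, so suppose that $\lambda$ is none of these.

Let $(x,\lambda)$ solve (1.1) for a pair in $\mathcal C(\mathcal R)$, and put $M=A-\lambda B$. Write $x=u+v$, with $u$ supported in the lower system and $v$ in the upper system. Complementarity gives $u^\top Mx=v^\top Mx=0$. Since $M$ is symmetric, it follows that $u^\top Mu=v^\top Mv$.

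On the lower system, the off-diagonal positive parts of $-A$ and $\lambda B$ are feasible choices of $W^1$ and $W^2$. On the upper system, the same holds for $A$ and $-\lambda B$. Therefore
$$
u^\top Mu\ge(1-\sigma(\lambda))\,u^\top Du,\qquad v^\top Mv\le-(1-\sigma(\lambda))\,v^\top Dv.
$$
Subtracting gives $0\ge(1-\sigma(\lambda))x^\top Dx$, so $\sigma(\lambda)\ge1$.

Conversely, suppose that one of the two systems has radius at least $1$. Scaling down its maximizers gives feasible $W^1,W^2$ and a nonzero $x\ge0$ with $(W^1+W^2)x=Dx$. Extend them by zero and set
$$
A=\operatorname{diag}(a_{ii})\mp W^1,\qquad B=\operatorname{diag}(b_{ii})\pm W^2/\lambda, \tag{2.1}
$$
with the top signs for the lower system and the bottom signs for the upper system. If $\lambda=0$, then $W^2=0$ and the last term is omitted. This pair lies in $\mathcal C(\mathcal R)$ and satisfies $(A-\lambda B)x=0$.

(b) Every $B$ in the class is PD, and $\lambda_i^-\le\xi_i\le\lambda_i^+$. Let $\lambda$ differ from all $\xi_i$. By the comparison in (a) and by (2.1), the lower system has radius at least $1$ exactly when $x^\top(A-\lambda B)x\le0$ for some pair in the class and some nonzero $x\ge0$ supported in that system. This says that $\lambda_i^-\le\lambda<\xi_i$ for some $i$. The upper system is handled in the same way.

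(c) Copositivity forces $\lambda=x^\top Ax/x^\top Bx\ge0$. Conversely, let $\lambda\in\Omega(\mathcal R)$ be nonnegative. For the diagonal pair, and for (2.1) with the upper system, $A$ is entrywise nonnegative. For the lower system, the corresponding block of $A$ is $(D-W^1-W^2)+\lambda B$, which is positive semidefinite. The rest of $A$ is diagonal and nonnegative. ∎

**Example 2.3.** Consider the pair from [11, Example 4.3]:
$$
A=\begin{pmatrix}14&1&1\\1&11&-2\\1&-2&13\end{pmatrix},\qquad
B=\begin{pmatrix}6&0&0\\0&10&2\\0&2&10\end{pmatrix}.
$$
Three of the six endpoints differ from the $\xi_i$:

* $\lambda_2^-$ is the smaller root of $(11-10\lambda)(13-10\lambda)=(2+2\lambda)^2$;
* $\lambda_3^+$ is the larger root of $(10\lambda-11)(10\lambda-13)=1$;
* $\lambda_1^+$ is the largest root of $6\lambda-14=(10\lambda-11)^{-1}+(10\lambda-13)^{-1}$.

For the last one, note that every feasible $(a_{12},a_{13},a_{23})$ is dominated by a convex combination of $(1,1,0)$ and $(0,0,1)$. We obtain
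$$
\Omega\approx[0.822,1.1]\cup[1.3,1.341]\cup[2.333,2.362],
$$
whereas $K_1\approx[0.75,1.4]\cup[2.333,2.667]$ and $K_2\approx[0.822,2.365]$. In particular $2\in K_2\setminus K_1$, so the inclusion $K_2\subset K_1$ in [11, Theorem 3.2] should be read as an inclusion of convex hulls.

## 3. Localization sets built from $m$ rows

An *$m$-row rule* has the form
$$
K(\mathcal R)=\bigcup_{|S|=m}F_S(\mathcal R_S).
$$
The maps $F_S$ are arbitrary and may depend on $n$ and $S$. This is the shape of the hierarchy considered in [11, Section 6]. Put $\mu=m-2$ for $m\ge3$, and $\mu=1/2$ for $m=2$.

**Theorem 3.1 (Best $m$-row localization).** *Let $n\ge3$ and $2\le m\le n$. Every $m$-row rule has loss at least $\sqrt{(n-2)/\mu}$. Some $m$-row rule has loss at most*
$$
\theta:=\sqrt{n/\mu}+8(n/\mu)^{1/3}.
$$

The upper bound rests on the following lemma. Its first step is a familiar property of basic solutions of assignment problems, used for example in [9].

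**Lemma 3.2.** *Every system with at most $n$ indices satisfies $\rho\le\theta\max_{|S|\le m}\rho_S$.*

*Proof.* If the maximum is $0$, all feasible matrices vanish. Otherwise scale it to $1$. For fixed $x$ the objective is linear in $W^k$, so we may take the maximizers $W^k$ to be vertices of $\mathcal W(c^k)$.

Any set of edges of such a vertex meets at least as many indices as it has edges. Otherwise the weights of those edges could be perturbed in two opposite directions without changing any row sum. By Hall's theorem, the edges can be assigned injectively to endpoints. Call the assigned endpoint the *child* and the other one the *parent*. For each $k$, an index has at most one parent.

Every principal submatrix of $N=N^1+N^2$ of order at most $m$ has norm at most $1$. In particular, any $m-1$ or fewer entries of a row have sum of squares at most $1$.

Put $\nu=n/\mu\ge1$ and $\tau=\mu\nu^{2/3}$. Let $H$ be the set of indices with more than $\tau$ children for some $k$. Then $|H|\le2n/\tau=2\nu^{1/3}$. We split the weighted edges of $N^1$ and $N^2$ into three types.

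(i) *The parent is outside $H$.* For each $k$, these edges form a matrix $L+L^\top$, where $L$ has children as rows and parents as columns. The columns of $L$ have disjoint supports of size at most $\tau$. Thus $\|L\|^2\le\max\{1,\tau/(m-1)\}\le\nu^{2/3}$. The total norm of this type is at most $4\nu^{1/3}$.

(ii) *Both ends are in $H$.* The entries are at most $1$, so the norm is at most $|H|$.

(iii) *The parent is in $H$ and the child is not.* The norm equals that of the rectangular block $V$ with rows $v_j^\top$, where $j\notin H$ and $v_j\in\mathbb R^H$. Each $v_j$ has at most two nonzero entries. Group the nonzero rows by their supports, which gives at most $|H|^2$ groups.

If $m\ge3$, any $m-2$ or fewer rows of a group $G$ lie, with their support, in a principal submatrix of order at most $m$. The sum of their matrices $v_jv_j^\top$ therefore has norm at most $1$. Averaging over such subsets gives
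$$
\Big\|\sum_{j\in G}v_jv_j^\top\Big\|\le1+|G|/\mu.
$$
For $m=2$ this follows from $\|v_j\|^2\le2$. Summing over the groups yields $\|V\|^2\le|H|^2+\nu$.

Altogether, $\|N\|\le4\nu^{1/3}+2|H|+\sqrt\nu\le\theta$. ∎

*Proof of Theorem 3.1.* Take $F_S=\Omega(\theta\mathcal R_S)$. By Theorem 2.2(a), Lemma 3.2 and Property 1.4, the union of these sets contains $\Omega(\mathcal R)$ and lies in $\Omega(\theta\mathcal R)$. This proves the upper bound.

For the lower bound, let $W^k$ be the adjacency matrix of the star joining $k$ to $3,\dots,n$, for $k=1,2$. For $R>0$, put
$$
d_1=d_2=\frac{2(n-2)}R,\qquad d_3=\dots=d_n=R,
$$
$$
A=nI+D-W^1,\qquad B=nI+W^2.
$$
Both matrices are PD and SDD, and $A-B$ annihilates $(R,R,2,\dots,2)^\top$. Hence any $m$-row rule has $1\in F_S(\mathcal R_S)$ for some $S$.

At $\lambda=1$ all rows belong to the lower system. In any feasible normalized matrix $N^1+N^2$:

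* the entry $(1,2)$ vanishes;
* the entries joining $\{1,2\}$ to the other indices are at most $1/\sqrt{2(n-2)}$;
* the block on $\{3,\dots,n\}$ has norm at most $2/R$.

The set $S$ contains at most $\max\{2(m-2),m-1\}=2\mu$ pairs of the second kind. Thus
$$
\rho_S\le\sqrt{\mu/(n-2)}+2/R.
$$

Now let $a_{jj}\to\infty$ for all $j\notin S$. The data $\mathcal R_S$ do not change, so the rule still contains $1$. Meanwhile $\sigma(1)\to\rho_S$. By Theorem 2.2(a), the loss is at least $\big(\sqrt{\mu/(n-2)}+2/R\big)^{-1}$. Let $R\to\infty$. ∎

**Remark 3.3.** The last step changes only diagonal entries outside $S$. The lower bound therefore persists if $F_S$ may read every entry of $A$ and $B$ in the rows of $S$.

## 4. Localization sets with bounded loss

The dependence on $n$ disappears if each row is compared with all the others at once. For an index $i$ of a system and $k\in\{1,2\}$, let
$$
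g_i^k=\max\Big\{\sum_j\frac{c_j^k}{d_j}\,z_j\ :\ 0\le z_j\le c_j^k,\ \ \sum_jz_j\le c_i^k\Big\}, \tag{4.1}
$$
where $j$ ranges over the indices $j\ne i$ with $c_j^k\le c_i^k$. This is a fractional knapsack problem. It is solved by filling the $z_j$ in decreasing order of $c_j^k/d_j$. We write $g_i^k(\lambda)$ for its value in the system of Definition 2.1 that contains $i$.

**Theorem 4.1 (Explicit localization).** *For all row data, the set*
$$
K_\star=\{\xi_1,\dots,\xi_n\}\cup\bigcup_{i\in[n]}\Big\{\lambda:\ |a_{ii}-\lambda b_{ii}|\le8\big(g_i^1(\lambda)+g_i^2(\lambda)\big)\Big\}
$$
*satisfies $\Omega(\mathcal R)\subset K_\star\subset\Omega(\sqrt{10}\,\mathcal R)$. Membership can be tested in $O(n^2)$ arithmetic operations and comparisons.*

We need a two-sided estimate of the radius.

**Lemma 4.2.** *For a nonempty system, let $\kappa=\max_i(g_i^1+g_i^2)/d_i$. Then $\frac45\kappa\le\rho^2\le8\kappa$.*

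*Proof.* Name the ends of each edge of $W^k$ so that $0<c_j^k\le c_i^k$. For $\eta>0$,
$$
2x_ix_j\le\eta\,\frac{d_j}{c_j^k}\,x_j^2+\frac1\eta\,\frac{c_j^k}{d_j}\,x_i^2.
$$
Multiply by $w_{ij}^k$ and sum over the edges. The weights in row $i$ are feasible in (4.1), so
$$
x^\top W^kx\le\eta\,x^\top Dx+\eta^{-1}\sum_ig_i^kx_i^2.
$$
Thus $\rho\le2\eta+\kappa/\eta$ for all $\eta>0$, which gives $\rho^2\le8\kappa$.

For the other inequality, fix $i$ attaining $\kappa$. Let $s^k$ be the maximum of $\sum_jz_j^2/d_j$ under the constraints of (4.1), attained at $z^k$. The greedy solution of (4.1) has $z_j\in\{0,c_j^k\}$, except possibly for one coordinate $z_l=fc_l^k$ with $0<f<1$. Taking only $z_l=c_l^k$ is also feasible. Hence
$$
g_i^k\le s^k+(f-f^2)(c_l^k)^2/d_l\le\tfrac54s^k.
$$
Let $W^k$ be the star with center $i$ and weights $z^k$. Then
$$
\rho^2\ge\sum_j\frac{(z_j^1+z_j^2)^2}{d_id_j}\ge\frac{s^1+s^2}{d_i}\ge\tfrac45\kappa.\qquad∎
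$$

*Proof of Theorem 4.1.* By Lemma 4.2, $\rho\ge1$ implies $8\kappa\ge1$, which in turn implies $\rho\ge1/\sqrt{10}$. Apply Theorem 2.2(a). After one sort for each $k$, each value (4.1) takes $O(n)$ operations. ∎

The set $K_\star$ need not lie inside $K_1$ or $K_2$, but intersecting it with them (where they apply) preserves the bound on the loss.

**Example 4.3.** Let $R\ge2$ be an integer. Let $W$ be the weighted adjacency matrix of the disjoint union of one edge of weight $1$ and a star with $R^2$ edges of weight $1/R$. Take $A=aI+W$ with $a>R$, and $B=I$. Then $n=R^2+3$ and
$$
K_1=[a,a+R],\qquad K_2=[a,a+\sqrt R].
$$
For $\lambda>a$ we have $g_i^1\le3/(\lambda-a)$ and $g_i^2=0$, and for $\lambda<a$ both vanish. Thus $K_\star\subset[a,a+\sqrt{24}]$, however large $R$ is.

The constant $\sqrt{10}$ can be brought arbitrarily close to $1$.

**Theorem 4.4 (Nearly minimal localization).** *For each fixed $\varepsilon_0>0$ there is a rule $K$ with*
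$$
\Omega(\mathcal R)\subset K(\mathcal R)\subset\Omega((1+\varepsilon_0)\mathcal R)
$$
*such that $\lambda\in K(\mathcal R)$ can be decided in deterministic polynomial time for rational $\lambda$ and $\mathcal R$. The degree of the polynomial depends on $\varepsilon_0$.*

The proof uses the shifting idea of [1, 8], a standard uncrossing argument, and the following result of Carter and Wegman [2]. For a prime $p>\max\{n,q\}$, consider the maps
$$
i\mapsto((ai+b)\bmod p)\bmod q,\qquad 1\le a<p,\quad 0\le b<p.
$$
Any two distinct elements of $[n]$ have the same image under at most a fraction $1/q$ of these maps.

**Lemma 4.5.** *Let $0\le x_1\le\dots\le x_n$. Some maximizer of $x^\top Wx$ over $\mathcal W(c)$ has the following property: for every $r$, the edges between $[r]$ and its complement all have a common endpoint.*

*Proof.* Choose a maximizer that minimizes $\sum w_{ij}|i-j|$. Suppose that two disjoint edges cross the same cut, and let their endpoints be $i<j<k<l$. Each edge joins $\{i,j\}$ to $\{k,l\}$. Move a small equal weight from these edges to $\{i,j\}$ and $\{k,l\}$.

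The row sums are unchanged. The objective changes by a positive multiple of $(x_l-x_i)(x_k-x_j)$ or of $(x_k-x_i)(x_l-x_j)$, so it does not decrease. The secondary sum strictly decreases, a contradiction. The crossing edges thus meet pairwise. They form a bipartite graph, so they form a star. ∎

*Proof of Theorem 4.4.* Let $\varepsilon=1/q$, where the integer $q\ge12$ satisfies $(1-11\varepsilon)^{-1}\le1+\varepsilon_0$. We construct a polynomial-time test on rational systems that accepts if $\rho\ge1$, and accepts only if $\rho\ge1-11\varepsilon$. By Theorem 2.2(a), we may then let $K$ consist of $\Omega$ and the rational $\lambda$ for which one of the two systems is accepted. Below, the system has index set $[n]$.

**Step 1: plans.** Let $g$ be the least integer with $(1+\varepsilon)^g\ge q$. The test tries every shift $s\in\{0,\dots,q-1\}$ and every Carter–Wegman map $\chi$, for the least prime $p>\max\{n,q\}$. We call $\chi(i)$ the *label* of $i$.

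A *level* is a number $y=(1+\varepsilon)^r$, with $r\in\mathbb Z$, such that
$$
\frac{\varepsilon}{n\max_id_i}\le y^2\le\frac4{\min_id_i},\qquad \lfloor r/g\rfloor\not\equiv s\pmod q.
$$
There are polynomially many levels. The maximal runs of consecutive exponents split them into *blocks* $1,\dots,L$, in increasing order. Each block has at most $qg$ levels, and levels in different blocks differ by a factor of at least $q$.

A *class* $u$ consists of a level $y_u$ and a label $\chi_u$. Put $U=2nq$. A *plan* consists of the following choices.

1. Sets $J_u\subset\chi^{-1}(\chi_u)$, which are disjoint for classes of the same block. Sets in different blocks may overlap.
2. Units $e_u^k\in\{c_j^k/U:c_j^k>0\}\cup\{1\}$. These determine integer *budgets*
$$
m_u^k=\sum_{i\in J_u}\min\{U,\lfloor c_i^k/e_u^k\rfloor\}\le nU.
$$
3. Sets of classes $Y_1,\dots,Y_L$, where $Y_\ell$ contains the classes of block $\ell$ and at most eight others. The sets containing any given class must be consecutive.
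4. Nonnegative integers $z_{uv}^{k\ell}$, for ordered pairs $u,v\in Y_\ell$ with different labels, such that $\sum_{\ell,v}z_{uv}^{k\ell}\le m_u^k$.

Put $f_{uv}^k=\sum_\ell\min\{z_{uv}^{k\ell}e_u^k,\ z_{vu}^{k\ell}e_v^k\}$. The *gain* and *cost* of the plan are
$$
G=\sum_{k,u,v}f_{uv}^k\,y_uy_v,\qquad C=\sum_uy_u^2\sum_{i\in J_u}d_i.
$$
The test accepts if some plan has $G-(1-9\varepsilon)C>0$. We write $C_u^k=\sum_{i\in J_u}c_i^k$.

**Step 2: running time.** For fixed $s$ and $\chi$, we maximize $G-(1-9\varepsilon)C$ by dynamic programming over $\ell$. A state records $Y_\ell$ and, for each of its classes, the two units, the two budgets, and the amounts spent so far. Since $|Y_\ell|\le q^2g+8$, there are polynomially many states.

A transition chooses $Y_\ell$, the units and budgets of the entering classes, and boundedly many integers $z_{uv}^{k\ell}\le nU$. A class may enter no later than its own block and may leave only after that block. This enforces condition 3.

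The transition is charged the least cost of disjoint sets $J_u$, for $u$ in block $\ell$, that produce the declared budgets. This cost is found by a second dynamic program. It assigns $i=1,\dots,n$ in turn to one class with label $\chi(i)$, or to none, and records the partial budgets. Its state is a vector of bounded length with entries at most $nU$. Both programs take polynomial time.

**Step 3: acceptance implies $\rho\ge1-11\varepsilon$.** Take an accepting plan and put $x_i=\sum_{u:\,i\in J_u}y_u$. This sum has at most one term from each block, so it is at most $(1-\varepsilon)^{-1}$ times its largest term. Hence $x^\top Dx\le(1-\varepsilon)^{-2}C$. Also $x\neq0$, since $G>0$.

On the support of $x$, define
$$
w_{ij}^k=\sum_{u:\,i\in J_u}\ \sum_{v:\,j\in J_v}f_{uv}^k\,\frac{y_u\,c_i^k}{x_i\,C_u^k}\,\frac{y_v\,c_j^k}{x_j\,C_v^k},
$$
omitting the terms with $f_{uv}^k=0$. This matrix is symmetric. Its diagonal vanishes because all classes containing $i$ have the same label. Since $y_v\le x_j$ for $j\in J_v$, and $\sum_vf_{uv}^k\le e_u^km_u^k\le C_u^k$, we have
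$$
\sum_jw_{ij}^k\le\sum_{u:\,i\in J_u}\frac{y_u}{x_i}\,c_i^k=c_i^k.
$$
Thus $W^k\in\mathcal W(c^k)$. Finally, $x^\top(W^1+W^2)x=G$, so $\rho\ge(1-9\varepsilon)(1-\varepsilon)^2\ge1-11\varepsilon$.

**Step 4: $\rho\ge1$ implies acceptance.** Take a maximizer with $x^\top Dx=1$. By Property 1.4, setting the coordinates in a set $J$ to zero lowers the numerator by at most $2\rho\sum_{i\in J}d_ix_i^2$.

First discard the coordinates with $d_ix_i^2<\varepsilon/n$. For each remaining $i$, consider the least power of $1+\varepsilon$ that is at least $x_i$. For some shift $s$, the coordinates whose power is excluded by $s$ have $\sum d_ix_i^2\le\varepsilon$. Discard these too, and round the others up to their levels. The resulting vector $\tilde x$ has numerator at least $1-4\varepsilon$ and denominator at most $(1+\varepsilon)^2$.

Order the support of $\tilde x$ by level, and replace each $W^k$ by the maximizer of Lemma 4.5 on that support. For some $\chi$, the edges whose ends have different labels contribute at least $(1-\varepsilon)(1-4\varepsilon)$ to the numerator. Let $J_u$ be the set of indices with level $y_u$ and label $\chi_u$.

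We now choose the $Y_\ell$. Let *cut $\ell$* separate the blocks up to $\ell$ from the later ones. For each $k$, call the leftmost and the rightmost endpoint of the edges of $W^k$ crossing a cut its *ports*. Let $Y_\ell$ consist of the classes of block $\ell$ and those of the at most eight ports of cuts $\ell-1$ and $\ell$. Two properties must be checked.

* *Condition 3 holds.* Let $i$ be the left port of cut $\ell$, with a crossing edge $\{i,j\}$. Suppose that at an earlier cut to the right of $i$, some crossing edge of the same $W^k$ starts to the left of $i$. It must meet $\{i,j\}$, so it ends at $j$ and crosses cut $\ell$. This contradicts the choice of $i$. Thus $i$ is a port at every cut from its own block to $\ell$. Right ports are symmetric.
* *The classes of the two ends of any edge lie in a common $Y_\ell$.* Let the edge join $i$ in block $\ell_1$ to $j$ in block $\ell_2>\ell_1$. At each cut between them, $i$ or $j$ is a center of the crossing star, and hence a port. Take the largest $\ell\in[\ell_1,\ell_2]$ such that $Y_\ell$ contains the class of $i$. Either $\ell=\ell_2$, or $i$ is not a port of cut $\ell$ and so $j$ is. In both cases $Y_\ell$ contains the class of $j$.

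Set $e_u^k=\max_{i\in J_u}c_i^k/U$ if $C_u^k>0$, and $e_u^k=1$ otherwise. For classes with different labels, let $F_{uv}^k$ be the total weight of $W^k$ between $J_u$ and $J_v$. If it is positive, choose one $Y_\ell$ containing both classes, put
$$
z_{uv}^{k\ell}=\big\lceil(1-\varepsilon)F_{uv}^k/e_u^k\big\rceil,
$$
and define $z_{vu}^{k\ell}$ in the same way.

At most $n$ classes are nonempty. If $C_u^k>0$, then $\varepsilon C_u^k/e_u^k\ge\varepsilon U=2n$, so the amount spent by $u$ is at most
$$
(1-\varepsilon)C_u^k/e_u^k+n\le C_u^k/e_u^k-n\le m_u^k.
$$
If $C_u^k=0$, nothing is spent. We have constructed a plan with
$$
G\ge(1-\varepsilon)^2(1-4\varepsilon)\ge1-6\varepsilon>(1-9\varepsilon)(1+\varepsilon)^2\ge(1-9\varepsilon)C,
$$
so the test accepts. ∎

## 5. A computational lower bound

We now show that the fixed $\varepsilon_0$ of Theorem 4.4 cannot be replaced by any negative power of $n$, unless P = NP.

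**Theorem 5.1 (Hardness of nearly exact localization).** *Fix $\omega>0$. Given the rational row data $\mathcal R$ of a symmetric pair of order $n$ in which both matrices are PD and SDD, it is NP-hard to distinguish the following cases:*

*(i) $1\in\Pi(A,B)$ for some symmetric pair whose data are exactly $\mathcal R$;*

*(ii) $1\notin\Omega((1+n^{-\omega})\mathcal R)$.*

*Hence, unless P = NP, no rule with a polynomial-time membership test has loss at most $1+n^{-\omega}$ in every order $n$.*

We reduce from 3-PARTITION, which is NP-complete even when its numbers are written in unary [6]. An instance consists of $3h$ integers $z_j\in(T/4,T/2)$ with sum $hT$, where $T$ is a positive integer and we may assume $h\ge3$. The question is whether they can be split into $h$ groups of sum $T$.

We use $n_0=4h+1$ indices: a *root* $0$, *bins* $i=1,\dots,h$, and one *item* $j$ for each $z_j$. The capacities from $B$ will force the bins to take different coordinates. Those from $A$ will force each bin to share its coordinate, approximately, with items of total size $T$. Put
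$$
p_i=\frac1{i(i+1)},\qquad \Delta=h^{-3},\qquad \gamma=\frac{\Delta^2}{4n_0},\qquad \eta=\frac{\gamma}{10T},\qquad \delta=\frac{\gamma}{20(T+h^2)},
$$
and consider the following system.

| index | $d$ | $c^1$ | $c^2$ |
|---|---|---|---|
| root | $\sum_ip_i$ | $0$ | $h$ |
| bin $i$ | $T/(1+\eta)+1/p_i$ | $T$ | $1$ |
| item $j$ | $(1+\eta)z_j$ | $z_j$ | $0$ |

Note that $\sum_ip_i<1$, and that any two of the numbers $0,p_1,\dots,p_h$ differ by at least $2\Delta$.

**Lemma 5.2.** *If no partition exists, this system has radius at most $1-\delta$.*

*Proof.* Fix feasible $W^1,W^2$ and $x\ge0$. Let $s_a\ge0$ be the capacity that $W^1$ leaves unused at index $a$. Then
$$
Q_1:=\sum_ac_a^1x_a^2-x^\top W^1x=\sum_as_ax_a^2+\sum_{a<b}w_{ab}^1(x_a-x_b)^2. \tag{5.1}
$$
Applying $2x_ix_l\le x_i^2+x_l^2$ to the edges of $W^2$ between bins gives
$$
x^\top W^2x\le\sum_i\big(2w^2_{0i}x_0x_i+(1-w^2_{0i})x_i^2\big)\le\sum_i\max\{2x_0x_i,x_i^2\}.
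$$
Since $p_i\le1/2$, subtracting either term of the maximum from $p_ix_0^2+x_i^2/p_i$ leaves at least $(x_i-p_ix_0)^2$. Hence
$$
Q_2:=\sum_i\big(p_ix_0^2+x_i^2/p_i\big)-x^\top W^2x\ge\sum_i(x_i-p_ix_0)^2. \tag{5.2}
$$

We claim that $Q:=Q_1+Q_2\ge\gamma x_0^2$. Otherwise we may scale so that $x_0=1$ and $Q<\gamma$. By (5.2), each bin has $|x_i-p_i|<\Delta/2$, and so $x_i>\Delta$. By (5.1), it follows that $s_i<1/(4n_0)$.

Let $J_i=\{a:w_{ia}^1\ge1/n_0\}$. For $a\in J_i$, (5.1) gives $|x_a-x_i|<\sqrt{n_0\gamma}=\Delta/2$, and hence $|x_a-p_i|<\Delta$. The sets $J_i$ are therefore disjoint and contain no bins. They do not contain the root, whose capacity is $0$. Moreover,
$$
\sum_{j\in J_i}z_j\ge\sum_{j\in J_i}w_{ij}^1\ge T-s_i-\frac{n_0-1}{n_0}>T-1.
$$
By integrality, each of these $h$ sums is at least $T$. Their total is at most $hT$, so the $J_i$ form a partition. This contradiction proves the claim.

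The claim and (5.2) give
$$
x_0^2+\sum_ix_i^2\le3x_0^2+2Q\le5Q/\gamma.
$$
Consequently,
$$
\begin{aligned}
x^\top(D-W^1-W^2)x&=Q+\eta\sum_jz_jx_j^2-\frac{\eta T}{1+\eta}\sum_ix_i^2\\
&\ge\frac\gamma{10}\Big(x_0^2+\sum_ix_i^2\Big)+\eta\sum_jz_jx_j^2\ \ge\ \delta\,x^\top Dx.
\end{aligned}
$$
The last step uses $d_0,d_i\le2(T+h^2)$ and $d_j\le2z_j$. ∎

*Proof of Theorem 5.1.* Let $W^2$ join the root to every bin with weight $1$. Let $W^1\in\mathcal W(c^1)$ have row sums exactly $c^1$. For example, join each item $j$ to every bin with weight $z_j/h$. Set
$$
A=(T+h)I+D-W^1,\qquad B=(T+h)I+W^2.
$$
Both matrices are PD and SDD, and their row data do not depend on the choice of $W^1$. Append diagonal rows with $a_{ii}=2$ and $b_{ii}=1$ until the order $n$ satisfies $n^{-\omega}\le\delta$. The resulting data $\mathcal R$ have size polynomial in $h$ and $T$.

If a partition exists, choose $W^1$ to join each item $j$ to its own bin with weight $z_j$. Put $x_0=1$, $x_i=p_i$ on the bins, $x_j=p_i/(1+\eta)$ on the items of bin $i$, and zero on the appended rows. Then $(A-B)x=0$, which gives (i).

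Suppose that no partition exists. At $\lambda=1$, the upper system is empty. The lower system is that of Lemma 5.2, together with indices of zero capacity. Hence
$$
(1+n^{-\omega})\sigma(1)\le(1+\delta)(1-\delta)<1,
$$
and Theorem 2.2(a) gives (ii).

Every rule contains $1$ in the first case. By the strict inequality above, a rule of loss at most $1+n^{-\omega}$ omits $1$ in the second. ∎

This reduction uses the off-diagonal entries of both matrices. In the setting $B=I$ of [7], the exact problem is still hard.

**Proposition 5.3 (The case $B=I$).** *Deciding whether $\lambda\in\Omega(\mathcal R)$ is NP-hard for rational data with $b_{ii}=1$ and $\beta_i^\pm=0$.*

*Proof.* Take an instance of SUBSET SUM [6], with positive integers $z_j$ and target $T>0$. Use a root with $c_0^1=T$ and $d_0=T/2$, items with $c_j^1=z_j$ and $d_j=2z_j$, and $c^2=0$. This is the lower system at $\lambda=T$ for the data $a_{ii}=T+d_i$, $\alpha^-=c^1$, $\alpha^+=0$.

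Let $W\in\mathcal W(c^1)$ and write $w_j=w_{0j}$. Bounding the edges between items as before gives
$$
x^\top(D-W)x\ge\Big(\frac T2-\sum_j\frac{w_j^2}{z_j+w_j}\Big)x_0^2+\sum_j(z_j+w_j)\Big(x_j-\frac{w_jx_0}{z_j+w_j}\Big)^2.
$$
We have $\sum_jw_j\le T$. Also $w_j^2/(z_j+w_j)\le w_j/2$, with equality only for $w_j\in\{0,z_j\}$. Thus $\rho<1$ if no subset has sum $T$.

If such a subset exists, join its items to the root with weights $z_j$. The vector equal to $2$ at the root, $1$ on the subset and $0$ elsewhere satisfies $Wx=Dx$, so $\rho\ge1$. Theorem 2.2(a) completes the reduction. ∎

## 6. Discussion

The set $\Omega$ also answers the symmetric version of the question settled in [14]. Take data with $\alpha^+=\alpha^-=\alpha$, $\beta^+=\beta^-=\beta$ and $b_{ii}>\beta_i$. Consider the symmetric pairs with the given diagonals whose *absolute* off-diagonal row sums are bounded by $\alpha$ and $\beta$. Their ordinary generalized eigenvalues fill exactly $\Omega(\mathcal R)$.

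Indeed, the first half of the proof of Theorem 2.2(a) applies to any real null vector of $A-\lambda B$, once the off-diagonal terms are bounded in absolute value. In the other direction, each matrix in (2.1) has off-diagonal entries of a single sign, and the pair has $\lambda$ as an ordinary eigenvalue. The constructions of Section 4 therefore approximate the best Gershgorin-type set for these symmetric pencils as well.

The loss compares a set with what the row data allow, and not with the spectrum of a single pair. Methods that read both matrices in full, such as computing the extreme generalized eigenvalues, lie outside this model and can give smaller sets.

## 7. Conclusions

For standard pairs, we described the smallest localization set that depends monotonically on the row data used by $K_1$ and $K_2$. A union over groups of $m\ge2$ rows has bounded loss only if $m$ is proportional to $n$. The explicit set $K_\star$ has loss at most $\sqrt{10}$ in every order. With polynomial-time membership, every fixed loss above $1$ is attainable, while $1+n^{-\omega}$ is not unless P = NP.

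Two questions remain open. One is whether, for $B=I$, loss $1+\varepsilon$ can be reached in time polynomial in both the input length and $1/\varepsilon$. The other is how far $\sqrt{10}$ can be lowered by a formula as inexpensive as that of $K_\star$.
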